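# A Single-stage Approach for Learning a Sparse Model with Sharp Support Complexity Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing the square loss over an $\ell_1$ ball of radius $B$ need not give a sparse model, so assumption-free bounds on the support are usually obtained from a second, sparsifying stage. This paper asks *whether the second stage is necessary, and what exactly is lost without it*. For a target excess risk $\epsilon$ in dimension $d$, we prove three results. (i) One Lasso problem with random, data-independent weights has a solution whose expected excess risk is at most $\epsilon$, up to the usual estimation error, and whose expected support size is at most $2+(B^2/\epsilon)\ln(ed\epsilon/B^2)$. No eigenvalue condition or sparse target is assumed. (ii) This bound is asymptotically optimal, including its leading constant, among all random convex penalties, even those that know the distribution of the features. (iii) Without randomness, a fixed convex penalty can be forced to use almost all $d$ features. The two-stage approach needs $(1+o(1))B^2/\epsilon$ features, so the second stage is worth a factor of exactly $(1+o(1))\ln(d\epsilon/B^2)$.

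---

Convex penalties are the standard tool for learning sparse linear models. Their sparsity guarantees, however, generally require a nearly sparse target and weakly correlated features. We consider the prediction problem without these assumptions. Let $(x,y)\in[-1,1]^d\times[-B,B]$ follow an unknown distribution, and define
$$L(w)=\tfrac12\mathrm E[(w^\top x-y)^2],\qquad \mathcal D=\{w:\|w\|_1\le B\},$$
$$\mathrm{ER}(w)=2\Big(L(w)-\min_{\mathcal D}L\Big).$$
The *support complexity* is the worst-case expected number $\|w\|_0$ of nonzero coefficients needed for an expected excess risk of at most $\epsilon$. Throughout, we write
$$k=B^2/\epsilon .$$

Shalev-Shwartz, Srebro, and Zhang (2010) and Li et al. (2017) solve this problem in two stages. They first optimize over $\mathcal D$ and then sample about $k$ coordinates of the solution. Li et al. also observe in experiments that a single-stage approach, which simply tightens the $\ell_1$ constraint, performs much worse. This raises a question: does only that particular convex program fail, or does every convex program fail? More precisely, (i) can the minimizer of a single convex program be both accurate and sparse for every distribution, and (ii) what is the best support complexity it can have?

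We answer both questions. The table gives the support complexities for unlimited data, as $k\to\infty$ and $d/k\to\infty$.

| Approach | Support complexity | Source |
|---|---|---|
| One stage, fixed convex penalty | $(1-o(1))\,d$ | Theorem 3 |
| One stage, random convex penalty | $(1+o(1))\,k\ln(d/k)$ | Theorems 1 and 2 |
| Two stages, or any learner | $(1+o(1))\,k$ | known rate, see Remark 5 |

Both bounds in the middle row come from a change of variables whose Jacobian counts the selected features. For the upper bound we move the penalty weights, and for the lower bound we move the labels.

## Related Work

Bounds on the number of variables selected by the Lasso are given by Zhang and Huang (2008) and Belloni and Chernozhukov (2013). They rely on sparse eigenvalue conditions and on an exactly or approximately sparse target. Without conditions, some Lasso solution has at most $\min(n,d)$ nonzero entries, where $n$ is the sample size (Tibshirani, 2013). At the sample size given by the assumption-free risk bound, this yields $O(k^2\ln d)$ features, and the bound deteriorates as more data arrive. We know of no better assumption-free bound for the minimizer of a convex program. Ours is $O(k\ln(ed/k))$ for every $n$.

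The closest algorithm is the randomized Lasso of Meinshausen and Bühlmann (2010).

- **Similarities.** Both methods draw the weights of an $\ell_1$ penalty at random, independently of the data.
- **Differences.** They aggregate many draws to recover a true support under a sparse eigenvalue condition, and regard a single draw as having little use. We use one draw, from a different distribution, and prove that it is optimal without conditions on the design.

Randomness is known to produce sparse or extreme solutions in other settings, including quadratic programs with a random Hessian (Chen, Peng, and Zhang, 2013) and discrepancy minimization with a random linear objective (Eldan and Singh, 2018). Existing lower bounds for general convex penalties, such as those of Bellec (2018), concern the risk in a sparse linear model. Ours concerns the size of the returned model and persists with infinite data.

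Several of our tools have well-known origins. Exponential perturbations are used in online learning by Kalai and Vempala (2005). Changing variables between a perturbation and the resulting minimizer underlies the privacy analysis of Chaudhuri, Monteleoni, and Sarwate (2011). Our random scale follows the equal-revenue distribution of auction theory. The lower bound builds on the link between support size and degrees of freedom (Zou, Hastie, and Tibshirani, 2007), and on the observation that subset search has additional degrees of freedom (Tibshirani, 2015). We need an exponential form of this link, which follows from the Gaussian change of variables formula (Ramer, 1974). Bellec and Zhang (2021) give a second-moment form.

## Learning a Sparse Model in a Single Stage

Let $\widehat L$ be the empirical version of $L$ on $n$ independent examples. We allow $n=\infty$, meaning $\widehat L=L$. A **single-stage learner** returns a minimizer of
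$$\widehat L(w)+R(w),\tag{1}$$
where $R:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex. Constraints are included in $R$. The penalty may be random, and it may depend on the inputs and on the marginal distribution of $x$, but not on the labels. We assume that a minimizer exists for every labeling, and that ties are broken by a Borel rule using only the data of the program.

We use the penalty weights
$$\lambda_j=s\,(M-z_j)_+,\qquad z_1,\dots,z_d\ \text{independent }\mathrm{Exp}(1),\tag{2}$$
where $s,M>0$. On average, $de^{-M}$ of the weights vanish. The following lemma controls how many of the other coordinates are selected. It does not require a convex loss.

**Lemma 1.** *Let $\Sigma$ be the Gram matrix of vectors $b_1,\dots,b_d$ that lie within distance $\rho>0$ of an $r$-dimensional subspace. Let $f:\mathbb R^d\to\mathbb R$ be such that $f(w)-\frac12w^\top\Sigma w$ is concave. Fix $s,M>0$, let $w$ minimize $f(w)+\sum_j\lambda_j|w_j|$ over $\mathcal D$, and put $T=\{j:w_j\ne0,\ \lambda_j>0\}$. Then for all $c>0$,*
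$$\mathrm E\,(1+c)^{|T|-2r-2}\le \exp(c\rho^2B/s).$$
*In particular, $\mathrm E|T|\le 2r+2+\rho^2B/s$.*

**Remark:** For $f=\widehat L$, let $b_j$ be the $j$-th feature in the empirical $L^2$ space. Then $r=0$ and $\rho=1$ are always admissible, and the right side is the generating function of a Poisson variable with mean $B/s$.

### Randomly Weighted Lasso

Algorithm 1 randomizes the scale $s$ as well. This halves the leading term of the support bound at no cost in the risk bound, which is what gives the optimal constant.

> **Algorithm 1** Randomly Weighted Lasso
>
> **Input:** the training data, $B$, $\epsilon$ and $M>0$.
> 1. Draw $U$ uniformly from $(0,1)$. Set $s_0=\epsilon/(2BM)$ and $s=s_0/U$.
> 2. Draw $\lambda_1,\dots,\lambda_d$ according to (2).
>
> **Output:** $\widehat w\in\arg\min_{w\in\mathcal D}\ \widehat L(w)+\sum_j\lambda_j|w_j|$.

**Theorem 1.** *Let $k<d$ and run Algorithm 1 with $M=\ln(d/k)$. For every training set,*
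$$\mathrm E\|\widehat w\|_0\le 2+k\ln\frac{ed}{k},\qquad 2\,\mathrm E\Big[\widehat L(\widehat w)-\min_{\mathcal D}\widehat L\Big]\le\epsilon .$$
*Moreover, for every distribution and every $\gamma\in(0,1)$,*
$$\mathrm E\,\mathrm{ER}(\widehat w)\le\min\left\{\epsilon+8B^2\sqrt{\frac{2\ln(2d)}n},\ \ \frac1{1-\gamma}\Big(\epsilon+\frac{36B^2d}{\gamma n}\Big)\right\}.$$

**Remark 1 (Sample complexity):** An expected excess risk of $O(\epsilon)$ requires only $O(\min\{kd,\ k^2\ln(2d)\})$ examples. These are the standard rates of empirical risk minimization, and they involve no strong convexity or error bound constant.

**Remark 2 (High probability):** If we fix $s=s_0$, the empirical excess risk is at most $2s_0MB=\epsilon$ for every draw. Lemma 1 gives $\mathrm E\,2^{|T|-2}\le e^{2kM}$, and the number $Z$ of zero weights satisfies $\mathrm E\,2^Z\le e^k$. By the Cauchy–Schwarz and Markov inequalities, with probability at least $1-\delta$,
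$$\|\widehat w\|_0\le 2+3k\ln(ed/k)+3\ln(1/\delta).$$

**Remark 3 (Correlated features):** With $M=\ln d$, the same proof gives the same risk bounds together with
$$\mathrm E\|\widehat w\|_0\le3+2r+\rho^2k\ln d$$
for every pair $(r,\rho)$ admissible for the training set. Correlation therefore improves the support bound, although the weights ignore the data. Dalalyan, Hebiri, and Lederer (2017) use a similar measure of correlation to bound prediction error.

### Optimality among Convex Penalties

Penalties are usually tuned on labeled data, so we prove the lower bound for a larger class. A **learner with $J$ candidates** solves $J$ programs of the form (1), each on a subsample chosen without looking at the labels. It then returns one of the $J$ solutions. This final choice may use all the labels, and even the true distribution. The class includes random restarts and validation over a grid of $\ell_1$ radii.

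**Theorem 2.** *Suppose a learner with $J$ candidates and sample size $n\le\infty$ satisfies $\mathrm E\,\mathrm{ER}(\widehat w)\le\epsilon$ and $\mathrm E\|\widehat w\|_0\le K$ for every distribution. Then, as $k\to\infty$ and $d/k\to\infty$,*
$$\sqrt K+\sqrt{\ln J}\ \ge\ (1-o(1))\sqrt{k\ln(d/k)},$$
*where the $o(1)$ term depends only on $k$ and $d$.*

**Remark 4 (Sharpness at both ends):** For $J=1$, and more generally for $\ln J=o(k\ln(d/k))$, the bound matches Theorem 1. At the other end, let $n=\infty$ and solve one program for each support of size $\lceil k\rceil$. One of the solutions has excess risk at most $\epsilon$, by Remark 5. Here $K=\lceil k\rceil$ and $\ln J=(1+o(1))k\ln(d/k)$, so the bound is again attained. On the exponential scale, removing the logarithm by tuning takes as many candidates as exhaustive search.

**Remark 5 (The two-stage benchmark):** Sampling $K$ coordinates of a model in $\mathcal D$ adds at most $B^2/K$ to the expected excess risk (Shalev-Shwartz, Srebro, and Zhang, 2010). No learner improves the leading constant. To see this, let $B=1$, put mass $\delta$ on the example $(\mathbf 1,1)$, and otherwise use a uniform sign vector with label $0$. Then
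$$2L(w)=\delta(\mathbf 1^\top w-1)^2+(1-\delta)\|w\|_2^2\ge\Big(\frac1\delta+\frac{\|w\|_0}{1-\delta}\Big)^{-1},$$
whereas $2L(\mathbf 1/d)\le1/d$. Jensen's inequality with $\delta=1/(1+\sqrt K)$ gives $\epsilon\ge(1+\sqrt K)^{-2}-1/d$. Hence $K\ge(1-o(1))k$.

Finally, no single fixed penalty can replace the random one.

**Theorem 3.** *Let $\epsilon\le B^2/4$. Let $R$ be a fixed proper closed convex function such that, for every distribution, $L+R$ has a minimizer with excess risk at most $\epsilon$. Then for some distribution the minimizer of $L+R$ is unique and has at least $(1-2/\sqrt k)\,d$ nonzero entries.*

### Implementation

Algorithm 1 solves one convex quadratic program, and our guarantees concern its exact minimizer. Its proximal step consists of coordinatewise soft thresholding followed by projection onto $\mathcal D$, which takes expected linear time (Duchi et al., 2008). No refitting or rounding follows. The first two bounds of Theorem 1 also hold, by the same proof, for any loss whose second derivative in the prediction is at most $1$, such as the logistic loss.

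## Main Analysis

We use the following standard facts.

**(A)** A finite convex function $\phi$ on $\mathbb R^m$ has a second-order Taylor expansion almost everywhere. If $\phi$ is strongly convex, then $\int F(\nabla\phi)\det\nabla^2\phi\le\int F$ for every Borel $F\ge0$. These are Alexandrov's theorem and the area formula (Evans and Gariepy, 2015; McCann, 1997).

**(B)** A Lipschitz map $h:\mathbb R^m\to\mathbb R^m$ is differentiable almost everywhere, and $Dh=0$ almost everywhere on $\{h=0\}$. If $h$ is injective, then $\int F(h)|\det Dh|\le\int F$ for every Borel $F\ge0$ (Evans and Gariepy, 2015).

**(C)** For independent uniform signs $\xi_i$, $\Lambda$-Lipschitz functions $\chi_i$, and any offset $b(w)$,
$$\mathrm E\sup_w\Big[\sum_i\xi_i\chi_i(h_i(w))+b(w)\Big]\le\mathrm E\sup_w\Big[\Lambda\sum_i\xi_ih_i(w)+b(w)\Big]$$
(Meir and Zhang, 2003).

**(D)** The expected maximum of $N$ centered sub-Gaussian variables with variance proxy $v$ is at most $\sqrt{2v\ln N}$. The expected maximum $\mu_N$ of $N$ independent standard Gaussians satisfies $\mu_N/\sqrt{2\ln N}\to1$. If $g$ is a standard Gaussian vector and $\|a_i-a_j\|_2^2\ge2\beta$ for all $i\ne j$, then $\mathrm E\max_{j\le N}g^\top a_j\ge\sqrt\beta\,\mu_N$, by the Sudakov–Fernique inequality (Boucheron, Lugosi, and Massart, 2013).

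### Proof of Lemma 1

We construct an injective map of the noise that changes its density little but expands volume exponentially in $|T|$. Put $\tau=c\rho^2$.

*Step 1: an injective map.* For $z\in(0,\infty)^d$, let $u=\min(z,M)$ coordinatewise, and let $a(u)=(|w_j|)_{j\le d}$. The solution $w$ maximizes
$$s\sum_j(u_j-M)|w_j|-f(w)$$
over $\mathcal D$. Adding the optimality inequalities at $u$ and $u'$ gives $(u-u')^\top(a(u)-a(u'))\ge0$. Define
$$\Psi(z)=z+\frac\tau s\,a(u).$$
Since $(z-z')^\top(u-u')\ge\|u-u'\|_2^2$, we have
$$(\Psi(z)-\Psi(z'))^\top(u-u')\ge\|u-u'\|_2^2.$$
Thus $\Psi(z)=\Psi(z')$ forces $u=u'$, and then $z=z'$. So $\Psi$ is an injective Borel map of $(0,\infty)^d$ into itself, and it maps Borel sets to Borel sets. Because $\|w\|_1\le B$, the density $\pi(z)=\exp(-\sum_jz_j)$ satisfies
$$\pi(\Psi(z))\ge e^{-\tau B/s}\,\pi(z).\tag{3}$$

*Step 2: change of variables.* For $G\subseteq[d]$, let $Q_G$ be the set where $z_j<M$ for $j\in G$ and $z_j>M$ for $j\notin G$. These sets partition the orthant up to a null set. Define a finite convex function on $\mathbb R^G$ by
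$$\Phi_G(\zeta)=\frac1{s^2}\max_{w\in\mathcal D}\Big\{s\sum_{j\in G}(\zeta_j-M)|w_j|-f(w)\Big\}.$$
For $z\in Q_G$, the vector $a(u)_G/s$ is a subgradient of $\Phi_G$ at $z_G$. Hence, almost everywhere on $Q_G$,
$$\Psi(z)_G=z_G+\tau\nabla\Phi_G(z_G).$$
The remaining coordinates are translated by a vector that depends only on $z_G$.

Write $H=\nabla^2\Phi_G(z_G)$ and $F=\pi\mathbf 1_{\Psi(Q_G)}$. Integrate $F(\Psi(z))$ first over the translated coordinates, and then apply (A) with $\phi(\zeta)=\frac12\|\zeta\|_2^2+\tau\Phi_G(\zeta)$. This gives
$$\int_{Q_G}\pi(\Psi(z))\det(I+\tau H)\,dz\le\int_{\Psi(Q_G)}\pi,$$
where an empty determinant equals $1$. The sets $\Psi(Q_G)$ are disjoint. Summing over $G$ and using (3), we obtain
$$\mathrm E\det(I+\tau H)\le e^{\tau B/s}.\tag{4}$$

*Step 3: the determinant counts the support.* Fix $z\in Q_G$ at which $H$ exists, and put $m=|T|$. Note that $T\subseteq G$. For $v\in\mathbb R^T$, let $\bar v_j=\mathrm{sign}(w_j)v_j$, and extend both vectors by zero. Let $\Pi$ be the orthogonal projection onto the given $r$-dimensional subspace, and set
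$$V=\Big\{v\in\mathbb R^T:\ \sum_jv_j=0,\ \ \sum_j\bar v_j\Pi b_j=0\Big\}.$$
Its dimension $\nu$ is at least $m-r-1$. Let $A$ be the positive semidefinite operator on $V$ defined by
$$v^\top Av=\bar v^\top\Sigma\bar v=\Big\|\sum_j\bar v_j(I-\Pi)b_j\Big\|^2 .$$
It is a compression of an $m\times m$ Gram matrix with diagonal entries at most $\rho^2$. Therefore $\mathrm{tr}\,A\le m\rho^2$.

For $v\in V$ and small $t$, the points $w\pm t\bar v$ have absolute values $|w|\pm tv$, so they lie in $\mathcal D$. The concavity assumption gives
$$f(w+t\bar v)+f(w-t\bar v)-2f(w)\le t^2v^\top Av.$$
Using these two points in the definition of $\Phi_G$, we get, for every $h\in\mathbb R^G$,
$$s^2\big[\Phi_G(z_G+th/s)+\Phi_G(z_G-th/s)-2\Phi_G(z_G)\big]\ge t^2\,(2h^\top v-v^\top Av).$$
Dividing by $t^2$ and letting $t\to0$ yields
$$h^\top Hh\ge2h^\top v-v^\top Av\qquad\text{for all }v\in V.$$
The right side is therefore bounded above in $v$ for every $h$, so $A$ is nonsingular. Maximizing over $v$ gives $H\succeq A^{-1}$, where $A^{-1}$ is extended by zero on $V^\perp$.

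Suppose $\nu\ge1$, and let $\alpha_1,\dots,\alpha_\nu$ be the eigenvalues of $A$. The function $\alpha\mapsto\ln(1+\tau/\alpha)$ is convex and decreasing, so
$$\det(I+\tau H)\ge\prod_i\Big(1+\frac\tau{\alpha_i}\Big)\ge\Big(1+\frac{c\nu}m\Big)^\nu\ge(1+c)^{\nu^2/m}\ge(1+c)^{m-2r-2}.$$
The last two steps use $1+c\theta\ge(1+c)^\theta$ for $\theta\in[0,1]$, and $\nu^2/m\ge2\nu-m$. If $\nu=0$, then $m\le r+1$ and the final bound holds because $H\succeq0$.

Combining this with (4) proves the first claim. By Jensen's inequality, $\mathrm E|T|-2r-2\le c\rho^2B/(s\ln(1+c))$. Letting $c\to0$ proves the second. ∎

### Proof of Theorem 1

*Support.* Fix the training set. We have $\mathrm E[1/s]=1/(2s_0)=BM/\epsilon$. Applying Lemma 1 conditionally on $s$, with $r=0$ and $\rho=1$, gives
$$\mathrm E\|\widehat w\|_0\le de^{-M}+2+kM=2+k\ln(ed/k).$$

*Empirical risk.* Fix $z$, and let $W(w)=\sum_j(M-z_j)_+|w_j|$, which lies in $[0,MB]$ on $\mathcal D$. The function
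$$\psi(s)=\min_{\mathcal D}(\widehat L+sW)-\min_{\mathcal D}\widehat L$$
is concave and satisfies $0\le\psi(s)\le sMB$. The value $W(\widehat w)$ is a supergradient of $\psi$ at $s$. Hence, for almost every $s$,
$$\widehat L(\widehat w)-\min_{\mathcal D}\widehat L=\psi(s)-s\psi'(s)=-s^2\big(\psi(s)/s\big)'.$$
The scale $s$ has density $s_0/s^2$ on $(s_0,\infty)$. Integrating against it bounds the expectation by $\psi(s_0)\le s_0MB=\epsilon/2$.

*Excess risk.* This part is a standard offset argument (Liang, Rakhlin, and Sridharan, 2015). Let $w_*$ minimize $L$ over $\mathcal D$, and let $P$ and $P_n$ denote population and sample averages. Put
$$h_w=(w-w_*)^\top x,\qquad \varphi_w=(w^\top x-y)^2-(w_*^\top x-y)^2.$$
Optimality of $w_*$ gives $Ph_w^2\le P\varphi_w=\mathrm{ER}(w)$ on $\mathcal D$, and the previous step gives $\mathrm EP_n\varphi_{\widehat w}\le\epsilon$. For each example, both $\varphi_w$ and $h_w^2$ are $4B$-Lipschitz functions of $h_w$ on its range. Symmetrization, (C) and (D) give
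$$\mathrm E\sup_{\mathcal D}(P-P_n)\varphi_w\le8B^2\sqrt{2\ln(2d)/n},$$
which proves the first bound.

For $\chi_w\in\{\varphi_w,-h_w^2\}$ and $a>0$, symmetrization and (C) give
$$\mathrm E\sup_{\mathcal D}\big[(P-P_n)\chi_w-a(P+P_n)h_w^2\big]\le\frac2n\,\mathrm E\sup_{\mathcal D}\sum_i\big[4B\xi_ih_w(x_i)-ah_w(x_i)^2\big]\le\frac{8B^2d}{an}.$$
In the last step we maximize over a subspace of dimension at most $d$ that contains all the vectors $(h_w(x_i))_{i\le n}$. Taking $\chi_w=-h_w^2$ and $a=1/3$ shows that
$$\mathrm EP_nh_{\widehat w}^2\le2\,\mathrm EPh_{\widehat w}^2+36B^2d/n.$$
Taking $\chi_w=\varphi_w$ and $a=\gamma/3$ then gives
$$\mathrm E\,\mathrm{ER}(\widehat w)\le\epsilon+\gamma\,\mathrm E\,\mathrm{ER}(\widehat w)+\Big(12\gamma+\frac{24}\gamma\Big)\frac{B^2d}n.$$
Rearranging proves the second bound. ∎

### Proof of Theorem 2

By rescaling, assume $B=1$. The following lemma shows that a sparse minimizer of a convex program cannot fit much noise. Let $\mathrm{clip}$ denote coordinatewise projection onto $[-1,1]$.

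**Lemma 2.** *Fix $X\in\mathbb R^{m\times d}$, weights $p_i\ge0$, $\sigma>0$ and a proper closed convex $R$. Let $g\sim N(0,I_m)$ and $y=\mathrm{clip}(\sigma g)$. Let $w$ minimize*
$$\tfrac12\sum_ip_i\big((Xw)_i-y_i\big)^2+R(w),$$
*and suppose $w$ is a Borel function of those $y_i$ with $p_i>0$. Then, with $h=Xw/\sigma$, for every $c\in(0,1)$,*
$$\mathrm E\Big[(1-c)^{\|w\|_0}\exp\big(c\,g^\top h-\tfrac{c^2}2\|h\|_2^2\big)\Big]\le1.$$

*Proof.* If $p_i=0$, then $w$ does not depend on $g_i$, and integrating over $g_i$ removes the $i$-th terms from the exponent. So assume that all $p_i>0$.

The optimality condition is $X^\top\mathrm{diag}(p)(y-Xw)\in\partial R(w)$. By monotonicity of $\partial R$, the solutions for two labelings satisfy
$$\sum_ip_i\big(X(w-w')\big)_i^2\le\sum_ip_i(y_i-y_i')\big(X(w-w')\big)_i.$$
Thus $g\mapsto h$ is $1$-Lipschitz in the $p$-weighted Euclidean norm, and all eigenvalues of $Dh$ have modulus at most $1$.

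For $S\subseteq[d]$, let $\Pi_S$ project onto the orthogonal complement of the columns of $X$ indexed by $S$. The map $\Pi_Sh$ vanishes wherever $w$ has support $S$. By (B), $\Pi_SDh=0$ almost everywhere on that set. Therefore $\mathrm{rank}\,Dh\le\|w\|_0$ almost everywhere, and
$$|\det(I-c\,Dh)|\ge(1-c)^{\|w\|_0}.$$
Since $c<1$, the map $g\mapsto g-ch(g)$ is injective. Applying (B) to it, with $F$ the standard Gaussian density, proves the lemma. ∎

*The hard distribution.* We have $\epsilon\to0$ and $d\epsilon\to\infty$. Set
$$q=\Big\lceil\frac{\ln(d\epsilon)}\epsilon\Big\rceil,\qquad N=\Big\lfloor\frac dq\Big\rfloor,\qquad \ell=\ln N,\qquad \eta=\epsilon^{1/3},$$
$$m=\Big\lceil\frac\ell{\eta\epsilon}\Big\rceil,\qquad t=\frac{\epsilon^2}{2\ell},\qquad\sigma^2=mt.$$
Then $N\to\infty$ and $\ell=(1+o(1))\ln(d\epsilon)$. Once $N\ge3$ and $\epsilon\le1$, we have $m\le2\ell/(\eta\epsilon)$ and $\sigma\le\eta$.

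Let $X\in\{-1,1\}^{m\times d}$ have independent uniform entries. Independently, draw $g$ and $y$ as in Lemma 2. The data distribution is uniform on the $m$ labeled rows. The assumed guarantees hold for every $(X,g)$, so they also hold after averaging over $(X,g)$. All expectations below include this average.

Write $\kappa=g-y/\sigma$ for the clipping error. Since $|\kappa_i|=(|g_i|-1/\sigma)_+\le\sigma g_i^2/4$,
$$\mathrm E\|\kappa\|_2^2\le m\sigma^2\le2\eta\ell/\epsilon.\tag{5}$$
Define $\Delta(w)=(\|Xw-y\|_2^2-\|y\|_2^2)/m$. For every $u\in\mathcal D$, we have $\mathrm{ER}(\widehat w)\ge\Delta(\widehat w)-\Delta(u)$.

*The learner.* Condition on $X$, the indices of the sampled rows, and the learner's randomness. This fixes all $J$ penalties and all row weights, and leaves $g$ standard Gaussian. Lemma 2 therefore applies to each candidate. For the returned candidate, the expectation in the lemma is at most $J$.

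Let $h=X\widehat w/\sigma$, which is square integrable by the excess risk guarantee. Jensen's inequality and $\ln\frac1{1-c}\le\frac c{1-c}$ give
$$2\,\mathrm E\,g^\top h\le c\,\mathrm E\|h\|_2^2+\frac{2K}{1-c}+\frac{2\ln J}c.$$
We also have
$$\Delta(\widehat w)=t\big(\|h\|_2^2-2g^\top h+2\kappa^\top h\big),\qquad (1-c)\|h\|_2^2+2\kappa^\top h\ge-\frac{\|\kappa\|_2^2}{1-c}.$$
Combining these with (5),
$$\mathrm E\Delta(\widehat w)\ge-2t\inf_{0<c<1}\Big[\frac{K+\eta\ell/\epsilon}{1-c}+\frac{\ln J}c\Big]=-\frac{\epsilon^2}\ell\Big(\sqrt{K+\eta\ell/\epsilon}+\sqrt{\ln J}\Big)^2.\tag{6}$$

*The comparator.* Let $a_j$ be the $j$-th column of $X/\sqrt m$, a unit vector. Take $q$ disjoint blocks of $N$ columns. In each block, choose the first column that maximizes $y^\top a_j$. Let $u\in\mathcal D$ put weight $1/q$ on each chosen column.

Given $g$, the chosen columns are independent with a common mean $\bar a$. By (D),
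$$\|\bar a\|_2^2\le\mathrm E\Big[\max_{j\le N}\bar a^\top a_j\,\Big|\,g\Big]\le\|\bar a\|_2\sqrt{2\ell/m}.$$
It follows that
$$\frac1m\mathrm E\|Xu\|_2^2\le\frac{2\ell}m+\frac1q\le2\eta\epsilon+\frac1q.$$

Next, let $\theta=\max\{0,\ \max_{i<j\le N}a_i^\top a_j\}$. By (D), $\mathrm E\theta\le2\sqrt{\ell/m}\le2\eta$. Applying the Sudakov–Fernique inequality given $X$, with $\beta=1-\theta$, we get
$$\mathrm E\max_{j\le N}g^\top a_j\ge\mu_N\,\mathrm E\sqrt{1-\theta}\ge\mu_N-2\eta\sqrt{2\ell}.$$
By (D) and (5), $\mathrm E\max_{j\le N}\kappa^\top a_j\le\sigma\sqrt{2\ell}\le\eta\sqrt{2\ell}$. Since $y/\sigma=g-\kappa$,
$$\frac1m\mathrm E\,y^\top Xu=\sqrt t\;\mathrm E\max_{j\le N}(g-\kappa)^\top a_j\ge\epsilon\Big(\frac{\mu_N}{\sqrt{2\ell}}-3\eta\Big).$$
Consequently,
$$\mathrm E\Delta(u)\le-\frac{2\epsilon\mu_N}{\sqrt{2\ell}}+8\eta\epsilon+\frac1q.\tag{7}$$

*Conclusion.* Substituting (6) and (7) into $\epsilon\ge\mathrm E\Delta(\widehat w)-\mathrm E\Delta(u)$ gives
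$$\Big(\sqrt{K+\eta\ell/\epsilon}+\sqrt{\ln J}\Big)^2\ge\frac\ell\epsilon\Big(\frac{2\mu_N}{\sqrt{2\ell}}-1-8\eta-\frac1{q\epsilon}\Big).$$
The last factor tends to $1$. Since $\eta\to0$ and $\ell/\epsilon=(1+o(1))k\ln(d/k)$, the theorem follows. ∎

### Proof of Theorem 3

Assume $B=1$ and put $u=\mathbf 1/(2d)$. Since $R$ has an affine minorant, the function $\frac12\|w-u\|_1^2+R(w)$ has a minimizer $w$. Let $\alpha=\|w-u\|_1$. By the optimality condition, there is $x\in[-1,1]^d$ with
$$x^\top(w-u)=\alpha,\qquad-\alpha x\in\partial R(w).$$

First consider the point mass at $(x,x^\top u)$. Its loss satisfies $\nabla L(w)=\alpha x$, so $w$ minimizes $L+R$. By strict convexity of the square, all minimizers make the same prediction at $x$. Since $L(u)=0$, they all have excess risk $\alpha^2$. Hence $\alpha\le\sqrt\epsilon\le1/2$. Each zero entry of $w$ contributes $1/(2d)$ to $\alpha$, so $w$ has at most $2\sqrt\epsilon\,d$ zero entries.

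Now put mass $1/2$ on $(x,\ x^\top u-\alpha)$ and mass $1/(2d)$ on each $(e_j,w_j)$, where $e_j$ is the $j$-th basis vector. All labels have magnitude at most $1/2+\alpha\le1$. The residual of $w$ is $2\alpha$ on the first example and zero on the others, so again $\nabla L(w)=\alpha x$. This loss is strictly convex, and therefore $w$ is the unique minimizer of $L+R$. ∎

## Conclusions

A sparse model with a small excess risk can be learned by one convex program, for every bounded distribution, if the penalty is random. The optimal support complexity of this approach is $(1+o(1))(B^2/\epsilon)\ln(d\epsilon/B^2)$. A Lasso whose weights ignore the data attains it, and neither knowledge of the feature distribution nor tuning over a subexponential number of candidates improves it. A second stage removes exactly the logarithmic factor.

Our sharp constant concerns guarantees in expectation. The best constant when the risk bound must hold for every draw remains open. So does the support complexity of deterministic penalties that may depend on the distribution of the features.

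## References

Bellec, P. C. 2018. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Bellec, P. C., and Zhang, C.-H. 2021. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics* 49.

Belloni, A., and Chernozhukov, V. 2013. Least squares after model selection in high-dimensional sparse models. *Bernoulli* 19.

Boucheron, S.; Lugosi, G.; and Massart, P. 2013. *Concentration Inequalities*. Oxford University Press.

Chaudhuri, K.; Monteleoni, C.; and Sarwate, A. D. 2011. Differentially private empirical risk minimization. *Journal of Machine Learning Research* 12.

Chen, X.; Peng, J.; and Zhang, S. 2013. Sparse solutions to random standard quadratic optimization problems. *Mathematical Programming* 141.

Dalalyan, A. S.; Hebiri, M.; and Lederer, J. 2017. On the prediction performance of the Lasso. *Bernoulli* 23.

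Duchi, J.; Shalev-Shwartz, S.; Singer, Y.; and Chandra, T. 2008. Efficient projections onto the $\ell_1$-ball for learning in high dimensions. In *ICML*.

Eldan, R., and Singh, M. 2018. Efficient algorithms for discrepancy minimization in convex sets. *Random Structures & Algorithms* 53.

Evans, L. C., and Gariepy, R. F. 2015. *Measure Theory and Fine Properties of Functions*, revised edition. CRC Press.

Kalai, A., and Vempala, S. 2005. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences* 71.

Li, Z.; Yang, T.; Zhang, L.; and Jin, R. 2017. A two-stage approach for learning a sparse model with sharp excess risk analysis. In *AAAI*.

Liang, T.; Rakhlin, A.; and Sridharan, K. 2015. Learning with square loss: Localization through offset Rademacher complexity. In *COLT*.

McCann, R. J. 1997. A convexity principle for interacting gases. *Advances in Mathematics* 128.

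Meinshausen, N., and Bühlmann, P. 2010. Stability selection. *Journal of the Royal Statistical Society, Series B* 72.

Meir, R., and Zhang, T. 2003. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research* 4.

Ramer, R. 1974. On nonlinear transformations of Gaussian measures. *Journal of Functional Analysis* 15.

Shalev-Shwartz, S.; Srebro, N.; and Zhang, T. 2010. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization* 20.

Tibshirani, R. J. 2013. The lasso problem and uniqueness. *Electronic Journal of Statistics* 7.

Tibshirani, R. J. 2015. Degrees of freedom and model search. *Statistica Sinica* 25.

Zhang, C.-H., and Huang, J. 2008. The sparsity and bias of the Lasso selection in high-dimensional linear regression. *Annals of Statistics* 36.

Zou, H.; Hastie, T.; and Tibshirani, R. 2007. On the "degrees of freedom" of the lasso. *Annals of Statistics* 35.
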